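# Checking a Cluster Without Replaying the Data: Constant-Round Parallel Computation via Annotated Data Streams

Claude

*Autonomous unpublished manuscript*

## Abstract

A client with little memory can check an outsourced analysis if the server sends the data back in a convenient order. The proof is then as long as the data. We show that this replay is unnecessary for a broad class of computations. Take any deterministic MapReduce-style algorithm on $N$ records that has constantly many rounds, near-linear total memory, machines of memory $N^{1-\Omega(1)}$ and an output of length $N^{1-\Omega(1)}$. Its output can be verified in one pass, from a single message, with proof length and space both $N^{1-\varepsilon}$. No cryptographic assumption is used. If the machines run in near-linear time, the client needs polylogarithmic time per record and sublinear further time, and the server needs expected time $N^{1+\delta}$ for any chosen $\delta>0$. If the client's time is unrestricted, its space can be reduced to $N^{\delta}$ times that of one machine. Applications include rank-based statistics, boosted decision trees and shallow graph neural networks. The constant $\varepsilon>0$ depends on $\delta$ and on the algorithm, and is very small.

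## 1 Introduction

Large analyses are seldom run on one computer. The data are spread over a cluster, each machine works on its share, and the records are shuffled so that the next stage finds what it needs in one place. A typical job might rank each feature, regroup the entries by example, apply a model, and regroup again by class. The owner of the data sees only the final answer, and would like evidence that it is right.

The annotated data stream model (Chakrabarti et al., 2009) asks for this evidence in its simplest form. The owner keeps a small private summary as the data pass, and the server then sends one message. Cormode and Hickey (2018) used the model to check linear algebra, least squares, principal components and discriminant analysis. Their protocols also show what a shuffle costs. To check a matrix product, the server repeats the factors in a new order. To check a discriminant analysis, it repeats the data class by class. They asked whether fingerprints could be combined to avoid the first of these repetitions, and proved that short ones cannot.

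Protocols that neither store nor replay the data are known for particular problems, mostly those that reduce to a low-degree polynomial in the input. A job that alternates shuffles with arbitrary local programs has no evident structure of that kind. It is therefore natural to expect its proof to be as long as its data.

In this paper we show that it need not be. Consider a deterministic cluster algorithm with total memory $T$, machines of memory $T^\alpha$ for a constant $0<\alpha<1$, and $k\le\sqrt{\log T}$ rounds. We verify it with a proof of length $\tilde O(T^{1-c/k^2})$ beyond the answer itself, where $c>0$ is a constant. Messages may be addressed in any data-dependent way. There are two versions of the result.

- If the local programs run in near-linear time, both parties are fast and the verifier's space is $T^{1-\Omega(1)}$ (Theorem 1).
- For local programs of any running time, space $T^{\alpha+\delta}$ suffices, although the verifier may take exponential time (Theorem 2).

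For constant $k$ and $T=\tilde O(N)$, both costs are polynomially smaller than the input. To our knowledge, these are the first such non-interactive protocols for a general-purpose model of parallel computation.

Section 2 gives the models and the earlier work on which we draw. Section 3 replaces the shuffles by a short list of hints, reduces correctness to tests that each involve few machines, and verifies all the tests together. Section 4 applies the result to statistical tasks, and Section 5 discusses its constants.

## 2 Preliminaries

We write $\tilde O(\cdot)$ to hide factors polylogarithmic in $T$, and assume throughout that $T$ is sufficiently large. A *record* is a string of $\tilde O(1)$ bits. Running times refer to a word RAM.

### 2.1 Annotated Data Stream Model

The input $x$ consists of $N$ records, with $N$ known in advance. They arrive as pairs $(i,x_i)$, each index once, in any order. For a stream of updates, we take $x_i$ to be the $i$th update, so that $N$ is the length of the stream. A *problem* specifies which answers are valid for each $x$.

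**Definition 1.** *In an $(h,v)$-protocol, a verifier with private random bits and $O(v)$ bits of space reads the stream once. It then reads once a message of $O(h)$ bits from a helper, which includes a claimed answer, and accepts or rejects. For every valid answer, some message is accepted with probability $1$ (completeness). Every message with an invalid answer is accepted with probability at most $1/3$ (soundness).*

Independent copies of the verifier can read the same message, so the error can be reduced without lengthening the proof.

### 2.2 Cluster Algorithms

We use the massively parallel model of computation (Karloff et al., 2010; Goodrich et al., 2011).

**Definition 2.** *A cluster algorithm has $M$ machines, each holding at most $S$ records. Its total memory is $T=MS$, and its input is dealt to the machines in order. In each of $k$ rounds, every machine runs a common deterministic program on its own number, the round number and the sorted list of its records. The program either raises an alarm or outputs at most $S$ records, each addressed to some machine, possibly itself. A machine that is sent more than $S$ records raises an alarm. After the last round the program is run once more. The algorithm accepts if no alarm is raised.*

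*The program uses $\tilde O(S)$ workspace and halts within $G\ge S$ steps. We call $G$ the local time.*

The algorithm *checks* a problem if an answer $a$ is valid for $x$ exactly when the algorithm accepts $(x,a,\omega)$ for some witness $\omega$. We write $Z$ for the combined length of $a$ and $\omega$. An algorithm that simply computes the answer is a special case: it takes no witness and finishes by comparing its output with $a$.

### 2.3 Fingerprints and Circuits

For a prime $q=T^{O(1)}$ and a private random $\zeta\in\mathbb F_q$, the *fingerprint* of an integer vector $y$ of length $B$ is $\sum_i y_i\zeta^i \bmod q$. It is linear in $y$ and can be accumulated in any order. Two vectors that differ modulo $q$ have equal fingerprints with probability at most $B/q$.

We also use the quasi-linear form of the Cook–Levin theorem (Gurevich and Shelah, 1989; Ben-Sasson et al., 2013).

**Fact 1.** *Fix a RAM program. Given an input length and a time bound $W$ at least as large, one can build in time $\tilde O(W)$ a Boolean circuit $\mathcal C$ with the following property. The program accepts $\xi$ within $W$ steps if and only if $\mathcal C(\xi,\eta)=1$ for some $\eta$. When such an $\eta$ exists, one can be computed from $\xi$ in time $\tilde O(W)$.*

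### 2.4 Related Work

Protocols with both costs sublinear are known for frequency moments and selection (Chakrabarti et al., 2009), for sparse streams (Chakrabarti et al., 2014), and for several matrix and graph problems (Daruki et al., 2015; Chakrabarti et al., 2020). Cormode et al. (2013) verify any RAM computation by memory checking, with a proof as long as the computation. They ask whether memory checking can be adapted to trade proof length against space. With interaction, all of uniform NC has polylogarithmic cost (Goldwasser et al., 2008; Cormode et al., 2011), but the verifier's challenges are essential to those protocols.

The closest recent work is that of Williams and Xi (2026). They give Merlin–Arthur protocols of cost $t^{3/4+o(1)}$ for superpolynomial time $t$ and space $t^{o(1)}$. Their verifier holds the input, and their proof contains whole configurations of the computation. In our setting a single configuration is as large as the data, so their theorem gives no saving. However, Lemma 4 below adapts their method. Encoding traces by a locally testable tensor code, letting the prover supply the expensive symbols, and checking a table of values of a multilinear form are their ideas. Our version fingerprints the inputs, and uses a sum of squares in place of their integrality argument.

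The other ingredients have the following sources. Lemma 1 is the routing scheme of Valiant and Brebner (1981). Making a computation local by revealing a few values goes back to Valiant (1977). Mittal and Raz (2021) study a block version of that notion, with transposition as one example. Lemma 2 applies the interpolation method used to prove matrices non-rigid (Alman and Williams, 2017; Dvir and Edelman, 2019; Alman, 2021). The last step of Theorem 2 is the standard one-message sum-check (Aaronson and Wigderson, 2009; Chakrabarti et al., 2009; Williams, 2016).

## 3 Checks for Cluster Computations

Fix a cluster algorithm with $S=\Theta(T^\alpha)$ for a constant $0<\alpha<1$, and with $1\le k\le\sqrt{\log T}$. Let $g\ge 4/\alpha$ be an integer constant, chosen later. By adding idle machines and unused memory, we may assume that $M=2^{gb}$ for an integer $b$ and that $S$ is a power of two. This changes $T$ by a constant factor. Note that $b=\Theta(\log T)$ and $2^b\le S$. We write a machine number as $u=(u_1,\dots,u_g)$, with *digits* $u_j\in\{0,1\}^b$.

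### 3.1 From Shuffles to Transpositions

We first make the pattern of communication independent of the data. Give each machine $2^b$ *ports*, indexed by $s\in\{0,1\}^b$, each holding $\Lambda=\tilde O(S/2^b)$ bits. The *exchange* $X_j$ moves the contents of port $s$ of machine $u$ to port $u_j$ of the machine obtained from $u$ by replacing digit $j$ with $s$.

A *$j$-line* is a set of $2^b$ machines that agree outside digit $j$. If we fix a $j$-line and one of the $\Lambda$ bit positions, the data form a $2^b\times2^b$ matrix indexed by $(u_j,s)$. The exchange $X_j$ transposes this matrix.

An *exchange network* of depth $K$ starts from the input blocks $y_0(u)$ and computes

$$z_i(u)=F_i(u,\sigma,y_i(u)),\qquad y_{i+1}=X_{j(i)}z_i\qquad(0\le i<K).$$

Here $\sigma$ is a common seed, and the digits $j(i)$ are fixed in advance. Each local map $F_i$ may raise an alarm, in which case its output is all zeros. A final map $F_K$ only decides whether to raise an alarm.

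**Lemma 1.** *There is an exchange network of depth $K=2gk$, with a seed of $O(\log^2T)$ bits, whose maps take time $\tilde O(G)$ and space $\tilde O(S)$, such that:*

1. *if some seed gives no alarm, the cluster algorithm accepts;*
2. *if the cluster algorithm accepts, at least half of the seeds give no alarm.*

*Proof.* Let $L=\log_2T$ and $\mu=S/2^b$. The seed specifies an $L$-wise independent hash function, obtained from a polynomial of degree less than $L$ over the field of $T$ elements. It assigns an intermediate machine to each pair (sender, position in the sender's output).

We simulate a round by $2g$ exchanges. Each record carries its intermediate and final addresses. The first $g$ exchanges take it to the intermediate machine by correcting digits $1,\dots,g$ in turn. The next $g$ take it to its destination in the same way. A port has room for $L\mu$ records. An overfull port or a malformed input raises an alarm, as does any alarm of the cluster algorithm. If no alarm is raised, all records are delivered, which proves (1).

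For (2), the records sent in an accepting run do not depend on the seed. Fix a port at exchange $j$ of the first phase. Only records from $2^{(j-1)b}$ senders can use it, each with probability $2^{-jb}$. At exchange $j$ of the second phase, only records for $2^{(g-j)b}$ destinations can use it, each with probability $2^{-(g-j+1)b}$. In both cases the load $Y$ is a sum of $L$-wise independent indicators with mean at most $\mu$. Hence

$$\Pr[Y\ge L\mu]\le\frac{\mathbb E\binom YL}{\binom{L\mu}L}\le\frac{\mu^L/L!}{\mu^L}=\frac1{L!}.$$

There are at most $KT$ pairs of a port and an exchange, and $KT/L!\le1/2$. $\square$

### 3.2 Transposition with Hints

A row of a transposed matrix depends on every row of the original. The next lemma shows that, given a few linear measurements, it depends only on nearby rows.

**Lemma 2.** *Let $1\le\rho\le b$, and let $X$ be transposition on real matrices indexed by $\{0,1\}^b\times\{0,1\}^b$. There are a linear map $A$, a set $\mathcal N$ of at most $2e^{-\rho^2/(2b)}4^b$ matrices with entries in $\{0,\pm1\}$, and rationals $c_\nu$, such that for every $z$,*

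$$Xz=Az+\sum_{\nu\in\mathcal N}c_\nu\langle\nu,z\rangle\,\nu. \tag{1}$$

*Row $u$ of $Az$ depends only on the rows of $z$ whose indices are within Hamming distance $\rho$ of $u$. All coefficients are rationals of $b^{O(1)}$ bits, computable in time $2^{O(b)}$.*

*Proof.* Identify the space of matrices with $(\mathbb R^4)^{\otimes b}$, where factor $i$ is indexed by bit $i$ of the row and bit $i$ of the column. Let $\tau_i$ swap these two bits. The $\tau_i$ commute, and $X=\tau_1\cdots\tau_b$. Put $D=\sum_i(I-\tau_i)/2$.

The tensor products of the four vectors

$$e_{00},\qquad e_{11},\qquad e_{01}+e_{10},\qquad e_{01}-e_{10}$$

form an orthogonal basis with entries in $\{0,\pm1\}$. For a basis element $\nu$, let $|\nu|$ count its factors of the last kind. Then $D\nu=|\nu|\,\nu$ and $X\nu=(-1)^{|\nu|}\nu$.

At most $\rho+1$ integers $j$ satisfy $|j-b/4|\le\rho/2$. Let $p$ be the interpolating polynomial, of degree at most $\rho$, with $p(j)=(-1)^j$ at these integers. Set $A=p(D)$. Let $\mathcal N$ consist of the basis elements with $|\nu|$ outside this range, and set

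$$c_\nu=\frac{(-1)^{|\nu|}-p(|\nu|)}{\langle\nu,\nu\rangle}.$$

The two sides of (1) agree on every basis element, so (1) holds.

For a uniformly random basis element, $|\nu|$ is binomial with parameters $b$ and $1/4$. Hoeffding's inequality gives the bound on $|\mathcal N|$. The map $A$ is a linear combination of products of at most $\rho$ of the $\tau_i$, and each such product changes at most $\rho$ bits of the row index. The last claim follows by direct computation with $4^b\times4^b$ matrices. $\square$

We call the integers $\langle\nu,z\rangle$ *hints*.

### 3.3 Reduction to Local Tests

The hints are functions of intermediate results that the verifier never sees, so they cannot be fingerprinted in advance. They must be certified along with the computation. This is possible because an exchange acts within lines, and a line contains few machines.

**Lemma 3.** *For every constant $\theta>0$, a suitable choice of $g$ gives a constant $c=c(\alpha,\theta)>0$ and $M$ tests with the following properties. The tests read a seed of $O(\log^2T)$ bits and a string $\xi$. This string consists of $(x,a,\omega)$ and $\tilde O(T^{1-c/k^2})$ bits of hints.*

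1. *The string $\xi$ is divided into $O(M)$ blocks of at most $B$ bits. Each test reads at most $J_0\le T^\theta$ blocks, where $J_0B\le ST^\theta$. The list of these blocks depends only on the number of the test, and is computable in time $\tilde O(T^\theta)$.*
2. *The tests are runs of a single program, in time $GT^\theta$ and space $ST^\theta$.*
3. *If all tests pass, the cluster algorithm accepts $(x,a,\omega)$.*
4. *If it accepts, a seed and hints that pass all tests can be found in expected time $O(MGT^\theta)$.*

*Proof.* Take the network of Lemma 1, and apply Lemma 2 with $\rho=\lfloor b/K\rfloor$. Since $K=O(\sqrt{\log T})$, we have $\rho\ge b/(2K)\ge1$.

The string $\xi$ has one input block for each machine, and one hint block for each $i<K$ and each $j(i)$-line. An honest hint block lists the hints for the $\Lambda$ matrices that $z_i$ defines on that line. Each hint takes $O(b)$ bits. The total length of the hints is at most

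$$K\cdot\frac M{2^b}\cdot\Lambda\cdot2e^{-\rho^2/(2b)}4^b\cdot O(b)=\tilde O\big(Te^{-b/(8K^2)}\big)=\tilde O\big(T^{1-c/k^2}\big),$$

with $c=(1-\alpha)/(32g^3)$.

Any seed and hints, honest or not, define a *reconstructed run*. Put $\hat y_0=y_0$ and $\hat z_i(u)=F_i(u,\sigma,\hat y_i(u))$. To obtain $\hat y_{i+1}$, evaluate the right side of (1) on each line and bit position, applying $A$ to $\hat z_i$ and using the claimed hints in the sum. Any resulting value other than $0$ or $1$ is replaced by $0$.

Test $u$ passes if no $F_i$ raises an alarm at $u$ in the reconstructed run, and

$$\hat y_{i+1}(u)=(X_{j(i)}\hat z_i)(u)\qquad\text{for all } i<K. \tag{2}$$

If all tests pass, (2) and induction on $i$ give $\hat y_i=y_i$ for every $i$. The true network therefore raises no alarm, and Lemma 1 gives (3).

Conversely, suppose the algorithm accepts. Sample seeds until the network raises no alarm, which takes at most two trials in expectation, and compute the honest hints. By (1) and induction, the reconstructed run is the true run, so all tests pass. The expected time is $\tilde O(MG2^{O(b)})$.

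It remains to bound the cost of a test. Attach to each machine its input block and the $K$ hint blocks of the lines through it. By Lemma 2 and induction, $\hat y_i(u)$ and $\hat z_i(u)$ are determined by the seed and the blocks attached to machines within Hamming distance $i\rho$ of $u$. The right side of (2) involves $\hat z_i$ only on one line through $u$, and so only within distance $b$.

Test $u$ thus needs only the machines within distance $b+K\rho\le2b$ of $u$ in $\{0,1\}^{gb}$. There are at most $M^{H_2(2/g)}$ of them, where $H_2$ is the binary entropy. The test computes the reconstructed run on these machines layer by layer, on balls of decreasing radius. Each machine and layer costs time $\tilde O(G2^{O(b)})$ and space $\tilde O(S2^{O(b)})$, and blocks have $\tilde O(S2^b)$ bits.

Since $2^b=M^{1/g}$, all the overheads are $\tilde O\big(M^{H_2(2/g)+O(1/g)}\big)$, with an absolute constant in the exponent. For $g$ large enough this is at most $T^\theta$, which gives (1), (2) and (4). $\square$

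### 3.4 Checking Many Tests at Once

Sampling tests is not enough, because a false proof might fail only one of them. The following protocol detects a single failure while running only a small fraction of the tests.

**Lemma 4.** *Let $t=r^4$ for an integer $r\ge2$. A streamed string is divided into $m$ blocks of at most $B$ bits. Each of $t$ tests runs a common program, for at most $W\ge JB$ steps, on a header of $\tilde O(1)$ bits and $J$ blocks. The lists of blocks are fixed in advance and computable in time $\tilde O(tJ)$. The verifier can compute any header in time $\tilde O(1)$ once the stream ends. All parameters are at most $T^{O(1)}$.*

*Then the claim that all tests pass can be verified with a further message of $\tilde O(tW/r+t^4)$ bits, computable in time $\tilde O(t^4W)$. The verifier takes $\tilde O(1)$ time per streamed bit. Its space and its remaining time are $\tilde O(tW/r+t^4+m+rtJ)$.*

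*Proof.* **Arithmetization.** Pad all blocks with zeros to length $B$, and let $\xi_i$ be the input of test $i$. Take the circuit of Fact 1, written with NAND gates. We use real vectors $y$ with $\tilde O(W)$ coordinates. The *fixed part* of $y$ consists of a coordinate $y_0$ and the input of the test. The remaining coordinates represent $\eta$ and the gate values. Consider the homogeneous quadratic equations

- $y_a(y_a-y_0)=0$, for each bit $a$ of $\eta$;
- $y_0y_a-y_0^2+y_{a'}y_{a''}=0$, for each gate $a$ with inputs $a',a''$;
- $y_0(y_a-y_0)=0$, for the output gate $a$.

Write them as $Q_j(y,y)=0$ with $Q_j$ bilinear, and define the four-linear form

$$\Phi(y,y',y'',y''')=\sum_jQ_j(y,y')\,Q_j(y'',y''').$$

If test $i$ fails, then $\Phi(y,y,y,y)>0$ for *every real* $y$ with fixed part $(1,\xi_i)$. If it passes, Fact 1 gives a $0/1$ vector $Y_i$ with this fixed part and $\Phi(Y_i,Y_i,Y_i,Y_i)=0$. For a failing test, define $Y_i$ to have this fixed part and zeros elsewhere. In both cases $Y_i$ is computable from $\xi_i$ in time $\tilde O(W)$.

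**Checksums.** Arrange the $Y_i$ in an $r^2\times r^2$ table $Y$. Matrix operations on $Y$ are applied to each coordinate separately. Choose a prime $p$ with $r^2<p\le2r^2$, and let $\Gamma$ be the $r\times r^2$ integer matrix with entries $\Gamma_{aj}=(j^{a-1}\bmod p)$. Any $r$ of its columns are independent modulo $p$, and hence over $\mathbb R$. The *checksums* of a table $E$ are the $2r^3$ entries of $\Gamma E$ and $E\Gamma^{\top}$.

**The message.** The helper sends integer arrays $C$, $R$ and $\Theta$, with entries of a prescribed length $O(\log T)$. It claims that

$$C=\Gamma Y,\qquad R=Y\Gamma^{\top},\qquad\Theta(i_1,i_2,i_3,i_4)=\Phi(Y_{i_1},Y_{i_2},Y_{i_3},Y_{i_4}).$$

**The verifier.** Before the stream, the verifier samples $60r$ rows, $60r$ columns, and four lists of $4r^2$ cells, all uniformly and independently. It stores the blocks read by the $O(r^3)$ tests in these rows, columns and lists. It also keeps a fingerprint of every block. After the stream, it stores $C$ and $R$, computes $Y_i$ for the sampled tests, and makes five checks.

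1. The fixed parts of $C$ and $R$ are correct. The constant and header coordinates are computed directly. For each of the $J$ block positions, the fingerprint of a correct checksum is a known linear combination of stored fingerprints.
2. $C\Gamma^{\top}=\Gamma R$.
3. $R$ is correct on the sampled rows, and $C$ is correct on the sampled columns.
4. $\Theta(i,i,i,i)=0$ for every $i$.
5. For $a=1,\dots,4$, the verifier forms a linear functional $\lambda_a$ on $\mathbb R^t$. It is a combination of the $2r^3$ checksums and the evaluations at the cells of list $a$, with independent coefficients uniform in $\{1,\dots,100\}$. Let $\tilde y_a$ be the same combination of the entries of $C$ and $R$ and the sampled $Y_i$. The check is
$$\sum_{i_1,\dots,i_4}\Theta(i_1,\dots,i_4)\prod_{a=1}^4\lambda_a(i_a)=\Phi(\tilde y_1,\tilde y_2,\tilde y_3,\tilde y_4), \tag{3}$$
where $\lambda_a(i)$ is the coefficient of cell $i$ in $\lambda_a$.

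The matrix identities in checks 2 and 3 are tested as in Freivalds (1979), by multiplying along a side of length $r$ by a random vector in $\{1,\dots,100\}^r$. With $q$ large enough, each of checks 1–3 misses a false identity with probability at most $0.01$.

Check 1 takes time $\tilde O(r^3W+rtJ)$. Checks 2 and 3 take time $\tilde O(r^3W)$, and checks 4 and 5 take time $\tilde O(r^3W+t^4)$. Since $r^3=t/r$, the stated costs follow. An honest message passes all five checks, by linearity of the checksums and multilinearity of $\Phi$.

**Soundness.** Suppose some test fails, and fix the message. We may assume that the statements in checks 1, 2 and 4 are true, since otherwise the verifier accepts with probability at most $0.01$. Put

$$C'=C-\Gamma Y,\qquad R'=R-Y\Gamma^{\top}.$$

Let $I_1$ be the set of nonzero rows of $R'$, and $I_2$ the set of nonzero columns of $C'$. If either has more than $r/20$ elements, the sample misses it with probability at most $(1-1/(20r))^{60r}<0.05$. Check 3 then passes with probability at most $0.06$. So assume that both sets have at most $r/20$ elements.

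We claim that $C$ and $R$ are the checksums of a real table that differs from $Y$ only on $I_1\times I_2$. Let $\Gamma_1$ and $\Gamma_2$ consist of the columns of $\Gamma$ indexed by $I_1$ and $I_2$. Both have left inverses. Restrict $R'$ and $C'$ to their nonzero rows and columns, respectively. The statement in check 2 becomes

$$C'\Gamma_2^{\top}=\Gamma_1R'.$$

If either set is empty, this forces the other to be empty too, and we take $E=0$. Otherwise let $E=\Gamma_1^{+}C'$, where $\Gamma_1^+$ is a left inverse of $\Gamma_1$. Then $E\Gamma_2^{\top}=R'$. Hence $\Gamma_1E\Gamma_2^{\top}=C'\Gamma_2^{\top}$, and cancelling $\Gamma_2^{\top}$ gives $\Gamma_1E=C'$. Extending $E$ by zeros, the table $Y^*=Y+E$ has checksums $C$ and $R$, as claimed.

By check 1, $C'$ vanishes on the fixed coordinates, and so does $E$. Thus $Y^*$ has the true fixed parts. Let $\Theta^*$ be the tensor of values of $\Phi$ on $Y^*$. Its diagonal entry at a failing test is positive, so $\Theta^*\ne\Theta$. Note that $Y^*$ does not depend on the verifier's random choices.

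The four lists meet $I_1\times I_2$ with probability at most $16r^2(r/20)^2/r^4=0.04$. If they do not, then $\tilde y_a=\lambda_a(Y^*)$ for each $a$. In that case (3) says that $\Theta-\Theta^*$ vanishes when contracted with $\lambda_1,\dots,\lambda_4$.

For any fixed nonzero $e\in\mathbb R^t$, we have $\Pr[\lambda_a(e)=0]\le0.03$. Indeed, if some checksum of $e$ is nonzero, the probability is at most $0.01$. Otherwise every nonzero row or column of $e$ lies in the kernel of $\Gamma$, and so has more than $r$ nonzero entries. Then $e$ has more than $r^2$ nonzero cells. List $a$ misses them all with probability at most $(1-r^{-2})^{4r^2}<0.02$, and if it meets one, the random coefficients give zero with probability at most $0.01$.

Now contract $\Theta-\Theta^*$ one index at a time, applying this bound to a nonzero fibre at each step. The $\lambda_a$ are independent, so the result is zero with probability at most $0.12$. The verifier therefore accepts with probability at most $0.16$. $\square$

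### 3.5 The Main Protocol

**Theorem 1.** *Fix $0<\alpha<1$ and $\delta>0$, and let $\beta=\min\{\alpha,1-\alpha,\delta\}/80$. There is a constant $c>0$ for which the following holds. Suppose a problem is checked by a cluster algorithm with $S=\Theta(T^\alpha)$, with $k\le\sqrt{\log T}$ rounds and with local time $G\le ST^\beta$. Then it has an*

$$\big(\tilde O(Z+T^{1-c/k^2}),\ T^{1-\beta}\big)\text{-protocol}.$$

*The verifier takes $\tilde O(1)$ time per record of the stream and the message, and $O(T^{1-\beta})$ further time. Given the answer and witness, the helper runs in expected time $O(T^{1+\delta})$.*

*Proof.* Apply Lemma 3 with $\theta=\beta$. The helper sends the answer, the witness, the seed and the hints. The verifier stores the seed and treats the rest as a continuation of the stream.

Let $r=\lceil T^{4\beta}\rceil$, so that $t=r^4\le M$. Group the $M$ tests into $t$ bundles of at most $\lceil M/t\rceil$ tests, and apply Lemma 4 to the bundles. A header contains the number of the bundle, the seed and the parameters. We have

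$$tW=O(MGT^\beta)=O(T^{1+2\beta}),\qquad tJ=O(MT^\beta),\qquad m=O(M).$$

Consequently $tW/r=O(T^{1-2\beta})$ and $t^4=O(T^{64\beta})=O(T^{2/5})$. Also $m+rtJ=O(T^{1-\alpha+5\beta})=O(T^{1-2\beta})$. The helper's time is $\tilde O(t^3\cdot tW)=\tilde O(T^{1+50\beta})$.

These bounds give the stated costs, after decreasing $c$ to at most $\beta$. Completeness and soundness follow from parts (4) and (3) of Lemma 3, together with Lemma 4. $\square$

The condition on $G$ allows more than near-linear time. Suppose the local time is $S^C$ for a constant $C$. We can simulate the cluster on larger machines, of memory $S'=\Theta(\sqrt T)$ and local time $\tilde O(S'T^{\alpha(C-1)})$. So the theorem also applies to any fixed polynomial local time, once $\alpha$ is small enough in terms of $C$ and $\delta$.

### 3.6 A Verifier with the Memory of One Machine

If only space and proof length are counted, we can drop the condition on $G$ and use much less space.

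**Theorem 2.** *Fix $0<\alpha<1$ and $\delta>0$. There is a constant $c>0$ for which the following holds. Suppose a problem is checked by a cluster algorithm with $S=\Theta(T^\alpha)$, with $k\le\sqrt{\log T}$ rounds and with any local time. Then it has an*

$$\big(\tilde O(Z+T^{1-c/k^2}),\ T^{\alpha+\delta}\big)\text{-protocol},$$

*with no bound claimed on either party's running time.*

*Proof.* Apply Lemma 3 with $\theta=\min\{\delta,1-\alpha\}/4$. The message begins as in Theorem 1. Arrange the tests in $m=\lceil T^{2\theta}\rceil$ columns and $t=\lceil M/m\rceil$ rows, padding with tests that always pass. Test $(i,j)$ reads a string $\xi_{ij}$ of $w\le ST^\theta$ bits from fixed positions. Given the seed, let $\phi_{ij}$ be the multilinear extension of the function that is $1$ when this test fails and $0$ when it passes.

Work modulo a prime $q>\max\{m,3t(w+1)\}$ with $q=T^{O(1)}$. Let $L_1,\dots,L_t$ be the Lagrange polynomials for the points $1,\dots,t$, and define

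$$\Xi_j(\zeta)=\sum_{i=1}^tL_i(\zeta)\,\xi_{ij},\qquad P(\zeta)=\sum_{j=1}^m\sum_{i=1}^tL_i(\zeta)\,\phi_{ij}\big(\Xi_j(\zeta)\big).$$

The degree of $P$ is less than $t(w+1)$, and $P(i)$ is the number of failing tests in row $i$. Since $q>m$, all tests pass exactly when $\Pi(\zeta)=\prod_{i=1}^t(\zeta-i)$ divides $P$. The helper sends the claimed quotient $Q$, of degree at most $tw$.

The verifier chooses $\zeta\in\mathbb F_q$ at the start and maintains the $m$ vectors $\Xi_j(\zeta)$, which are linear in the streamed bits. It evaluates $Q(\zeta)$ as the coefficients arrive. It computes $P(\zeta)$ by expanding each $\phi_{ij}$ as a sum over $\{0,1\}^w$, running the test on each point in reused space. It accepts if $P(\zeta)=Q(\zeta)\Pi(\zeta)$.

If a test fails, $P-Q\Pi$ is a nonzero polynomial of degree at most $t(w+1)$, so the verifier accepts with probability at most $1/3$. The space is $\tilde O(mST^\theta)=\tilde O(ST^{3\theta})$. The quotient takes $\tilde O(tw)=\tilde O(T^{1-\theta})$ bits. Decreasing $c$ to at most $\theta$ completes the proof. $\square$

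## 4 Statistical Analysis

To verify an analysis, it now suffices to write a parallel program that checks it. Throughout this section, numerical values have fixed precision and $O(\log N)$ bits. We call a problem *cheaply checkable* if for every $\delta>0$ there is an $\varepsilon>0$ for which it has an $(N^{1-\varepsilon},N^{1-\varepsilon})$-protocol with the following running times. The verifier takes polylogarithmic time per record and $O(N^{1-\varepsilon})$ further time. The helper, given the answer and witness, takes expected time $O(N^{1+\delta})$.

### 4.1 Data Pipelines

A *pipeline* applies a constant number of steps to a list of $\tilde O(N)$ records. Each step is one of the following:

- a *map*, which replaces each record by $\tilde O(1)$ records in time $\tilde O(1)$;
- a *sort*;
- a *scan*, which takes prefix sums within runs of equal keys, for an associative operation computable in time $\tilde O(1)$.

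Sorts and scans also implement grouped aggregation, and joins in which each record looks up one record of another table.

For every constant $0<\alpha<1$, each step has a deterministic cluster algorithm with $O(1)$ rounds, $T=\tilde O(N)$, $S=\Theta(T^\alpha)$ and $G=\tilde O(S)$. For sorting, this is the theorem of Goodrich (1999). A scan passes partial sums up and down a tree of machines of degree $\Theta(S)$. Theorems 1 and 2 therefore give the following.

**Corollary 1.** *A problem checked by a pipeline with $Z\le N^{1-\Omega(1)}$ is cheaply checkable. If running time is unrestricted, then for every $\gamma>0$ it also has an $(N^{1-\varepsilon},N^\gamma)$-protocol for some $\varepsilon>0$.*

The space $N^\gamma$ cannot be replaced by $N^{o(1)}$. Retrieving the bit at an index given at the end of the stream is a pipeline, and it requires $hv=\Omega(N)$ (Chakrabarti et al., 2009).

### 4.2 Regression, PCA and LDA on Ranks

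A common robust method replaces each feature by its ranks before fitting a model. Ranking works on columns and fitting works on rows, so no single arrival order serves both stages.

**Corollary 2.** *Let an $n\times d$ data matrix and its class labels arrive entry by entry, with $d$ and the number of classes both $N^{o(1)}$. The class sizes, class sums and Gram matrix of the rank-transformed data are cheaply checkable.*

*Proof.* Take $\alpha=1/2$. Sort by (column, value) and scan to obtain the ranks. Send the entries of each row to one machine. Each machine computes the statistics of its own rows in time $\tilde O(Sd)$, producing $N^{o(1)}$ records. A sort and a scan add these up. Theorem 1 applies. $\square$

Least squares, PCA and LDA on the ranked data depend only on these statistics. The verifier can store them and finish the analysis itself.

### 4.3 Boosted Decision Trees

In boosting with squared loss, each tree is fitted to the residuals left by the earlier trees. A server might save work by trying only some of the possible splits. Although training is sequential, a completed ensemble can be checked in parallel.

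**Corollary 3.** *Let an $n\times d$ data matrix and its targets arrive entry by entry, with $d\le N^{1/3}$. Consider ensembles of regression trees with at most $N^{1/3}$ nodes in total, whose depths sum to $\tilde O(1)$. It is cheaply checkable that every split minimizes the squared error of the residuals reaching its node, over all features and thresholds, and that every leaf holds the rounded mean of its residuals.*

*Proof.* Take $\alpha=1/2$. Broadcast the ensemble to all machines in $O(1)$ rounds, and gather each example on one machine. That machine finds the example's path and residual in every tree. For each node on these paths and each feature, it emits a record (node, feature, value, residual). There are $\tilde O(N)$ such records.

Sort them and scan in both directions. At each boundary between distinct values, this gives the counts $n_1,n_2$ and the residual sums $s_1,s_2$ on the two sides. Minimizing squared error is equivalent to maximizing $s_1^2/n_1+s_2^2/n_2$, a rational number of $O(\log N)$ bits. Further scans find the maximum at each node and the mean at each leaf, and these are compared with the ensemble. Theorem 1 applies. $\square$

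### 4.4 Support Vector Machines and Neural Networks

Cormode and Hickey (2018) name these two models as next targets. Our protocols cover the following versions.

**Corollary 4.** *The following are cheaply checkable, for any arrival order.*

1. *Dual feasibility and the exact duality gap of a proposed primal–dual pair for a soft-margin linear SVM. The data have $N$ nonzero entries and labels, and the pair has $N^{1-\Omega(1)}$ nonzero coordinates.*
2. *The loss and the gradient, as computed in fixed-point arithmetic, of a message-passing network with sum aggregation. The network has constantly many layers and $\tilde O(1)$ width and parameters, and the graph has $N$ vertices and edges.*

*Proof.* For (1), join the weights to the entries and sum by row to obtain the margins, and hence the primal objective. Join the labels and dual multipliers to the entries and sum by column to obtain the vector whose squared norm appears in the dual objective. The dual constraints need only a map and a scan.

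For (2), copy the parameters to all records by a scan. A layer joins vertex states to edges, maps them to messages, sums by destination, and maps again. Backpropagation uses the same steps with the edges reversed. Both computations are pipelines, so Corollary 1 applies. $\square$

## 5 Practical Considerations

These results are asymptotic, and we report no experiments. The proof of Lemma 3 gives $c=(1-\alpha)/(32g^3)$ for a large constant $g$. At realistic sizes the logarithmic factors outweigh the saving, and replaying the data remains the better choice.

There are also two limits of scope. First, the bounds are in terms of the total memory $T$, so they improve on replay only when $T$ is close to $N$. They do not give sublinear proofs for the eigenvalues of a dense square matrix, for example. Second, a randomized algorithm is covered only if it never accepts a wrong answer and its random bits fit in a short witness, since the helper then chooses them.

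## 6 Concluding Remarks

Any deterministic constant-round cluster computation with near-linear total memory, polynomially smaller machines and a polynomially shorter output can be checked from one message, with proof and space both polynomially smaller than the data. In particular, none of these computations can yield a near-linear lower bound on the total cost of annotated streams.

The best exponent remains open, between the lower bound of $1/2$ and our $1-c/k^2$. It would also be valuable to combine the running times of Theorem 1 with the space of Theorem 2, and to handle logarithmically many rounds.
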